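\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\tO}[1]{\tilde{\mathcal{O}}\left(#1\right)}
\newcommand{\eps}{\varepsilon}
\newcommand{\TVD}{d_{\mathrm{tv}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of the Separation for Adversarially Robust\\ $\ell_0$ Estimation for Linear Sketches}
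\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear sketch that is accurate on inputs fixed in advance may fail on inputs chosen in response to its earlier answers. Gribelyuk, Lin, Woodruff, Yu, and Zhou (FOCS 2024) proved that this is unavoidable for $\ell_0$ estimation over the integers: every sketching matrix $\bA\in\ZZ^{r\times n}$ with $r\ll n$ and polynomially bounded entries can be broken with $\tO{r^8}$ adaptive queries. Their proof, like the later and sharper one of Cohen, Nelson, Sarl\'os, Singhal, and Stemmer, first shows that a small set of coordinates controls the sketch and then traces this set by a fingerprinting analysis. In this work, we give a short proof that needs neither step. The attack walks from a sparse vector to a dense one, finds a step at which the answers change, and covers the coordinates of that step with noise from then on. Each round doubles the size of a set of subset sums, so there are only $\bigO{r\log n}$ rounds. The attack makes $\tO{r^3}$ queries, and the only outside result in the proof is Hoeffding's inequality.
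\end{abstract}

\section{Introduction}
In a turnstile stream, a vector $\bx\in\ZZ^n$ receives increments and decrements to its coordinates, and an algorithm must estimate a statistic of $\bx$ in small space. A basic example is $\|\bx\|_0$, the number of nonzero coordinates. If the stream is fixed in advance, then $\|\bx\|_0$ can be approximated in polylogarithmic space~\cite{KNW10}. The standard tool is a linear sketch, which stores $\bA\bx$ for a random matrix $\bA$ with few rows.

\paragraph{The adversarially robust streaming model.}
The analysis of such a sketch requires $\bx$ to be independent of $\bA$. The adversarially robust model~\cite{BJWY22} drops this assumption and lets an adversary choose each update after seeing the earlier estimates. Since deletions are allowed, the adversary can move from any vector to any other in $n$ updates. We may therefore view the stream as a sequence of adaptive queries, all sketched by the same hidden matrix.

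\paragraph{Attacks on linear sketches.}
Hardt and Woodruff~\cite{HW13} showed that real linear sketches for the $\ell_2$ norm can be broken with polynomially many queries. Their attack has since been transferred to the integers~\cite{GLW25}, and a nearly optimal attack over the reals is now known~\cite{CS26}. For $\ell_0$, the first attack against all integer sketches is the main theorem of Gribelyuk, Lin, Woodruff, Yu, and Zhou~\cite{GLW24}. Linearity is essential to that theorem, as there are non-linear robust algorithms for $\ell_0$ in polylogarithmic space~\cite{GLW26}.

\paragraph{Known proofs for integer $\ell_0$ sketches.}
The proof in~\cite{GLW24}, also presented in~\cite[Section 5.5]{WZ26}, splits $\bA$ into a sparse and a dense part using mutual information. It neutralizes the dense part by moment matching and Fourier analysis, and it learns the sparse part with the interactive fingerprinting code of Steinke and Ullman~\cite{SU15}.

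The simplest proof we know of is in the revised version of Cohen, Nelson, Sarl\'os, Singhal, and Stemmer~\cite{CNS26}. They put noise on a random set of coordinates and show by double counting that only a small ``determining pool'' of the other coordinates still affects the sketch. They then trace the pool by a fingerprinting process, with random sampling rates, a score for each coordinate, and a derivative identity for the drift of the scores. This gives a nearly optimal $\tO{r^2}$ queries.

Over finite fields, \cite[Section 6]{GLW24} gives a much easier attack based on a hybrid argument. This suggests the following question:
\begin{quote}
\emph{Is a hybrid argument already enough to break every integer linear sketch for $\ell_0$?}
\end{quote}
We show that it is.

\subsection{Our Results}
We use the problem and the model of~\cite{GLW24}.

\begin{definition}[$\ell_0$ gap norm problem]
Let $0<\alpha<\beta\le 1$. In the $(\alpha,\beta)$-$\ell_0$ gap norm problem, an algorithm \emph{fails} on $\bx\in\ZZ^n$ if it answers $1$ when $\|\bx\|_0\le\alpha n$, or answers $0$ when $\|\bx\|_0\ge\beta n$.
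\end{definition}

\begin{definition}[Linear streaming algorithm]
A linear streaming algorithm $\calA$ picks a matrix $\bA\in\ZZ^{r\times n}$ once and answers each query $\bx$ with $\calA(\bx)=f(\bA,\bA\bx)\in\{0,1\}$. The estimator $f$ is arbitrary and may use fresh coins on each query.
\end{definition}

As in the proof in~\cite{GLW24} (see Lemma 5.4 there), the entries of $\bA$ are bounded by $\poly(n)$.\footnote{Some bound is necessary. The single row $(1,B,\ldots,B^{n-1})$ determines every $\bx\in\ZZ^n$ with $\|\bx\|_\infty<B/2$, so any given attack is defeated by taking $B$ large enough.}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For all constants $0<\alpha<\beta\le1$, there is an adaptive attack against every linear streaming algorithm with $r\ll n$ rows that, with high constant probability, outputs a distribution on which the algorithm fails the $(\alpha,\beta)$-$\ell_0$ gap norm problem with probability at least $1/4$. The attack makes $\tO{r^3}$ queries and runs in $\poly(r)$ time.
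\end{theorem}

This implies the main theorem of~\cite[Theorem 4.1]{GLW24}, which allows $\tO{r^8}$ queries and concerns particular constant thresholds. The informal bounds follow the convention of that paper, which obtains $\bigO{r^8\log^7 n}$ queries and takes $n=\poly(r)$. Theorem~\ref{thm:main} treats general $n$: it needs only that $r$ is at most a small constant times $n/\log n$, and it uses $\tO{(r\log n)^3}$ queries and $\poly(r\log n)$ time. Our contribution is the proof, and we do not match the quadratic query bound of~\cite{CNS26}.

\subsection{Technical Overview}
We split the coordinates into $m=\bigO{r\log n}$ blocks and keep a set $T$ of \emph{noisy} blocks, initially empty. In every query, each noisy block carries a fresh random value from $\{1,\ldots,M\}$, where $M$ is large.

\paragraph{Finding a block that the sketch can see.}
Start from the noise alone and add $1$ to the blocks, one block at a time. The first vector is sparse and the last has full support. Unless the algorithm already fails at one end, some block $j$ changes the probability of the answer $1$ by $\Omega(1/m)$. We find such a block by sampling and add it to $T$.

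\paragraph{Bounding the number of rounds.}
Call the sketch of a block's indicator vector its \emph{block sum}. If the sum of block $j$ were a $\{-1,0,1\}$-combination of the sums of the noisy blocks, then adding $1$ to block $j$ would have the same effect on the sketch as shifting each noise value by at most $1$. Such a shift is almost undetectable. So the block we find is not such a combination, and adding it to $T$ doubles the number of subset sums of the noisy block sums. There are only $n^{\bigO{r}}$ possible subset sums, so this can happen only $\bigO{r\log n}$ times.

\paragraph{Relation to earlier techniques.}
Growing a set of columns by a hybrid argument is the plan of the finite field attack in~\cite{GLW24}, where progress is measured by rank. Searching for adjacent hybrids is classical in traitor tracing~\cite{BS98}, and the binary search we use is that of Naor, Naor, and Lotspiech~\cite{NNL01}. Absorbing a $\{-1,0,1\}$-combination of columns into uniform noise, and bounding the number of columns with distinct subset sums, are both steps in~\cite{CNS26}. What is new here is to let the hybrid argument choose \emph{where the noise goes}. In~\cite{CNS26} the noisy set is fixed at the start, so the coordinates it fails to hide must be counted and then traced. When the noisy set grows with the attack, any one visible block gives progress, and neither a pool nor a score is needed.

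\section{Preliminaries}
We write $[n]=\{1,\ldots,n\}$ and use $\TVD$ for total variation distance. Applying the same randomized function to two random variables cannot increase their distance.

\begin{theorem}[Hoeffding's inequality~\cite{Hoe63}]
If $\hat p$ is the average of $N$ independent Bernoulli variables with mean $p$, then $\Pr[|\hat p-p|>\eps]\le 2e^{-2N\eps^2}$ for all $\eps>0$.
\end{theorem}

\begin{lemma}\label{lem:shift}
Let $T$ be a finite set, let $\bz$ be uniform on $[M]^T$, and let $\bc\in\ZZ^T$. Then $\TVD(\bz,\bz+\bc)\le\|\bc\|_1/M$.
\end{lemma}
\begin{proof}
The two vectors are uniform on sets of equal size, so their distance is $\Pr[\bz+\bc\notin[M]^T]$. Coordinate $i$ leaves $[M]$ with probability at most $|c_i|/M$, and we take a union bound.
\end{proof}

\section{Attack Against Linear Sketches}\label{sec:attack}
In this section, we prove the following theorem. It holds for every fixed matrix, and hence also for a random one.

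\begin{theorem}\label{thm:main}
Fix constants $0<\alpha<\beta\le1$ and $\delta\in(0,1)$. Let $r,n,\Delta$ be positive integers, let
\[k=\lfloor r\log_2(2n\Delta+1)\rfloor+1,\]
and suppose that $n\ge 2k/\alpha$. There is a randomized attack, given only these parameters, with the following guarantee against every linear streaming algorithm $\calA$ whose matrix $\bA\in\ZZ^{r\times n}$ has entries of absolute value at most $\Delta$.

The attack makes $\bigO{k^3\log^2k}$ adaptive queries and runs in $\poly(k)$ time. With probability at least $1-\delta$, it outputs a distribution $D$ on $\ZZ^n$ such that $\calA$ fails the $(\alpha,\beta)$-$\ell_0$ gap norm problem on $\bx\sim D$ with probability at least $1/4$.
\end{theorem}

The queries are constant on each of $\bigO{k}$ intervals and are specified by their values there. Writing them out in full costs a further factor of $n$ in time. For $\Delta=\poly(n)$ we have $k=\bigO{r\log n}$. So for $n=\poly(r)$ the attack makes $\tO{r^3}$ queries and takes $\poly(r)$ time in either representation.

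\subsection{Construction}
Set
\[
m=\left\lceil\frac{2k}{\alpha}\right\rceil,\qquad
\eps=\frac1{12m},\qquad
M=\frac{k}{\eps},\qquad
N=\left\lceil\frac1{\eps^2}\ln\frac{2k(m+1)}{\delta}\right\rceil .
\]
Since $m\le n$, we can partition $[n]$ into $m$ intervals, called blocks, each of size at most $\lceil n/m\rceil\le 2n/m$. Let $\bu_1,\ldots,\bu_m\in\{0,1\}^n$ be their indicator vectors. For $T\subseteq[m]$ and $0\le j\le m$, let $D_{T,j}$ be the distribution of
\begin{equation}\label{eq:query}
\bx=\sum_{i=1}^{j}\bu_i+\sum_{i\in T}z_i\bu_i,\qquad\text{where $\bz$ is uniform on $[M]^T$.}
\end{equation}
For the current set $T$, we write $p_j=\Pr_{\bx\sim D_{T,j}}[\calA(\bx)=1]$. The attack is given in Figure~\ref{fig:attack}.

\begin{figure}[ht]
\begin{framed}
\noindent Set $T\gets\emptyset$. Repeat for at most $k$ rounds:
\begin{enumerate}
\item For $0\le j\le m$, let $\hat p_j$ be the average answer of $\calA$ on $N$ fresh samples from $D_{T,j}$.
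\item If $\hat p_0>1/3$, output $D_{T,0}$ and halt. If $\hat p_m<2/3$, output $D_{T,m}$ and halt.
\item Otherwise, choose $j\in[m]$ with $\hat p_j-\hat p_{j-1}\ge\frac1{3m}$, and set $T\gets T\cup\{j\}$.
\end{enumerate}
\end{framed}
\caption{The attack}\label{fig:attack}
\end{figure}

The index in Step 3 exists because the $m$ differences sum to $\hat p_m-\hat p_0\ge1/3$. Note that $|T|<k$ at the start of every round. Let $\calE$ be the event that $|\hat p_j-p_j|\le\eps$ for all $j$ in all rounds.

\subsection{Soundness}
\begin{lemma}[Soundness]\label{lem:sound}
On the event $\calE$, if the attack outputs a distribution, then $\calA$ fails on it with probability at least $1/4$.
\end{lemma}
\begin{proof}
Every sample from $D_{T,0}$ has at most $|T|\cdot 2n/m\le\alpha n$ nonzero coordinates, and every sample from $D_{T,m}$ has $n\ge\beta n$. The failure probabilities on these distributions are therefore $p_0$ and $1-p_m$. For the one that is output, this probability exceeds $1/3-\eps\ge1/4$.
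\end{proof}

\subsection{Completeness}
We measure progress by the size of the set of subset sums
\[\Sigma(T)=\Big\{\sum_{i\in S}\bA\bu_i\;:\;S\subseteq T\Big\}.\]

\begin{lemma}[Doubling]\label{lem:double}
Let $T\subseteq[m]$ and $j\in[m]$. If $p_j-p_{j-1}>|T|/M$, then $|\Sigma(T\cup\{j\})|=2|\Sigma(T)|$.
\end{lemma}
\begin{proof}
Suppose that $\Sigma(T)$ and $\Sigma(T)+\bA\bu_j$ intersect. Then $\bA\bu_j=\sum_{i\in T}c_i\bA\bu_i$ for some $\bc\in\{-1,0,1\}^T$. By~\eqref{eq:query}, the sketch of a sample from $D_{T,j}$ is
\[\sum_{i=1}^{j-1}\bA\bu_i+\sum_{i\in T}(z_i+c_i)\bA\bu_i .\]
This is the sketch of a sample from $D_{T,j-1}$ with $\bz$ replaced by $\bz+\bc$. As $\calA$ sees only the sketch, Lemma~\ref{lem:shift} gives $p_j-p_{j-1}\le|T|/M$, a contradiction.

So the two sets are disjoint. In particular $j\notin T$, since otherwise both would contain $\bA\bu_j$. Hence $\Sigma(T\cup\{j\})$ is their disjoint union.
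\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
On the event $\calE$, the attack outputs a distribution.
\end{lemma}
\begin{proof}
Whenever Step 3 chooses $j$, we have
\[p_j-p_{j-1}\ge\frac1{3m}-2\eps=2\eps>\frac{|T|}{M},\]
so $|\Sigma(T)|$ doubles by Lemma~\ref{lem:double}. Since $|\Sigma(\emptyset)|=1$, running $k$ rounds without halting would give $|\Sigma(T)|=2^k$. But every element of $\Sigma(T)$ is the sketch of a vector in $\{0,1\}^n$, and so lies in $\{-n\Delta,\ldots,n\Delta\}^r$. This set has $(2n\Delta+1)^r<2^k$ elements.
\end{proof}

\subsection{Proof of the Main Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the earlier rounds, $T$ is fixed and each $\hat p_j$ is an average of $N$ independent Bernoulli variables with mean $p_j$. Hoeffding's inequality and a union bound give $\Pr[\calE]\ge1-2k(m+1)e^{-2N\eps^2}\ge1-\delta$. Correctness now follows from Lemmas~\ref{lem:sound} and~\ref{lem:complete}.

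As written, the attack makes at most $k(m+1)N=\bigO{k^4\log k}$ queries, which already suffices for the theorem of~\cite{GLW24}. To obtain the stated bound, carry out Step 3 by binary search. Starting from $(a,b)=(0,m)$, maintain $\hat p_b-\hat p_a\ge\frac{b-a}{3m}$. When $[a,b]$ is split at $\lfloor(a+b)/2\rfloor$, one of the halves inherits this inequality. After at most $\lceil\log_2m\rceil$ splits we have $b=a+1$, and we take $j=b$. The estimates in a round are independent given $T$, so computing each one only when it is first needed does not change the distribution of the output. This leaves at most $k(2+\lceil\log_2m\rceil)N=\bigO{k^3\log^2k}$ queries.

Each query is specified by $m$ integers in $\{0,\ldots,M+1\}$, and the output is specified by the pair $(T,j)$. Since also $\log_2 n\le k$, the running time is $\poly(k)$.
\end{proof}

\section{Extensions}
We record two variants of the attack. Neither is needed for Theorem~\ref{thm:main}.

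\subsection{Removing the Dependence on the Universe Size}
When $\Delta$ is much smaller than $n$, the number of queries can be made independent of $n$, as it is in~\cite{CNS26}.

\begin{proposition}
Theorem~\ref{thm:main} also holds, with running time $n\cdot\poly(k,\log n)$, when $k=\bigO{r\log(2r\Delta)}$ is the least positive integer with $2^k>(2k\Delta+1)^r$.
\end{proposition}
\begin{proof}
Take $M=nk/\eps$, and give each coordinate of each block in $T$ its own independent noise from $[M]$. Only the proof of completeness changes. We show that on $\calE$, after $t$ executions of Step 3, the noisy blocks contain a set $W$ of $t$ coordinates whose columns have $2^t$ distinct subset sums. This is impossible for $t=k$, since these sums lie in $\{-k\Delta,\ldots,k\Delta\}^r$.

Suppose that Step 3 chooses $j$ and no coordinate of block $j$ extends $W$ to a larger such set. Then every column in that block is a $\{-1,0,1\}$-combination of the columns in $W$. Hence $\bA\bu_j=\bA\bc$ for an integer vector $\bc$ supported on $W$ with $\|\bc\|_1\le n|W|<nk$. Shifting the noise by $\bc$ as in Lemma~\ref{lem:double} gives $p_j-p_{j-1}<\eps$, whereas $p_j-p_{j-1}\ge2\eps$ on $\calE$.
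\end{proof}

\subsection{Estimators That Change Over Time}
Fingerprinting attacks also apply to algorithms that change their estimator between queries. Ours does too, if the hybrids are queried in random order.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, suppose that before each query is drawn, $\calA$ may choose a new estimator based on the whole past. There is an attack with $\bigO{k^5\log k}$ queries that, with probability at least $1-\delta$, outputs a distribution on which the estimators used in its last round fail with average probability at least $1/4$.
\end{proposition}
\begin{proof}
Replace Step 1 by $L=4(m+1)^2N$ queries, drawing the $t$-th from $D_{T,J_t}$ for a fresh uniform $J_t\in\{0,\ldots,m\}$. Let $a_t$ be the answer, and let $p_{j,t}$ be the probability that the $t$-th estimator answers $1$ on $D_{T,j}$. Redefine
\[\hat p_j=\frac{m+1}{L}\sum_{t=1}^L a_t\mathbf{1}[J_t=j],\qquad p_j=\frac1L\sum_{t=1}^L p_{j,t}.\]
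The terms $(m+1)a_t\mathbf{1}[J_t=j]-p_{j,t}$ are martingale differences of absolute value at most $m+1$. By Azuma's inequality~\cite{Azu67}, an average of $L$ martingale differences bounded by $B$ exceeds $\eps$ in absolute value with probability at most $2e^{-L\eps^2/(2B^2)}$. Here this equals $2e^{-2N\eps^2}$, so again $\Pr[\calE]\ge1-\delta$.

The numbers $p_j$ are the acceptance probabilities of a single randomized estimator, the uniform mixture of the $L$ estimators of the round. Lemma~\ref{lem:double} holds for every estimator, so soundness and completeness follow as before. The attack makes at most $kL=\bigO{k^5\log k}$ queries.
\end{proof}

\end{document}
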